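# Limits of Pure Dynamic Programming for Balancing Flow Time and Energy on a Subset of Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for the following batch scheduling problem: choose $m$ of $n$ unit jobs with release times and deadlines, and run them with minimum total flow time in at most $k$ batches of size at most $B$. The bounds need no complexity hypothesis. They apply to *pure* dynamic programs, which are recurrences built from $\min$ and $+$ whose shape may depend on the order of the release times and deadlines, but not on their values.

Our main result is that for every $\varepsilon>0$ there is a constant $k$ for which, with arbitrary deadlines, pure dynamic programs need $\Omega(n^{5-\varepsilon})$ operations. The exponent is tight: when at most $B$ jobs share a release time, as in our hard instances, a variant of Baptiste's dynamic program uses $O(B\cdot k^2\cdot n^4)$ operations. For large constant $k$, linear programs whose constraints depend only on the same order need $\Omega(n^{4-\varepsilon})$ inequalities. Even without deadlines, nine batches force pure dynamic programs to use $\Omega(n\cdot(n-m))$ operations, matching the factor $n\cdot(n-m)$ in the algorithm of Davies, Khuller, and Zhang.

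## 1 Introduction

A processor that runs jobs in batches saves energy by running few of them, and its clients pay for the savings by waiting. Davies, Khuller, and Zhang [7] studied this trade-off by minimizing flow time under a budget of active batches. We ask how much their dynamic programs (DPs) can be improved.

There are $n$ unit jobs, and job $j$ may start at any integer time in its *window* $[r_j,d_j-1]$. At most $k$ time slots may be active, and each holds a batch of at most $B$ jobs. We consider the subset version of the problem from [7], in which the scheduler chooses which $m\ge1$ jobs to complete and drops the others. The *wait* of a schedule is the sum, over completed jobs, of start time minus release time. Flow time equals wait plus $m$, so we minimize the wait.

For agreeable deadlines, meaning that $r_i<r_j$ implies $d_i\le d_j$, the DP of [7] takes time $O(B\cdot k\cdot n)$ to complete all jobs and $O(B\cdot k\cdot n\cdot(n-m))$ to complete a subset. For arbitrary deadlines, its authors complete all jobs in time $O(B\cdot k^2\cdot n^4)$ by adapting a DP of Baptiste [3]. They suggest that there may be computational barriers in this setting.

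We prove such a barrier for the subset version. One step of Baptiste's recurrence ranges over three times, a job, and a batch load. We show that no rearrangement of the recurrence can dispense with any of these five degrees of freedom.

### 1.1 Related Work

Baptiste's framework underlies several algorithms for batching under a budget. Even et al. use it for capacitated interval stabbing [10], and Chang, Gabow, and Khuller use it to maximize the number of jobs completed in $k$ batches [6]. It is sometimes far from optimal: Koehler and Khuller replace an $O(n^8)$ DP for minimizing the number of batches with an $O(n^3)$ algorithm [16]. For jobs of arbitrary length, Albers and van der Heijden prove that weighted throughput under a budget is NP-hard [1]. We know of no earlier superlinear lower bound for the unit job problem studied here.

Lower bounds for polynomial time problems are usually conditional. However, the 3SUM, APSP, and $(\min,+)$-convolution hypotheses were recently refuted [2], as were other standard hypotheses (see [12]). We therefore prove unconditional bounds in restricted models. Lower bounds for $(\min,+)$ circuits go back to Jerrum and Snir [14], and Jukna's book treats these circuits as the model of pure dynamic programming [15]. Yannakakis began the study of lower bounds on the size of linear programs (LPs) [20]. Martin, Rardin, and Campbell show how to turn a DP into an LP of proportional size [17].

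We also give one reduction that applies to all algorithms. It starts from the problem of detecting an $h$-term arithmetic progression in a subset of $\{0,\dots,N\}$, which Dudek et al. proposed as a source of hardness [8]. The case $h=4$ now has truly subquadratic algorithms (see [21]), but we know of no near-linear algorithm for any $h\ge4$.

### Pure Dynamic Programs

A *pattern* consists of the numbers $k,B,m$, an ordered list of *points*, and the first and last point of each job's window. We require that at most $B$ jobs are released at any point, which [7] calls *$B$-capacity compatible*. This restriction only strengthens our lower bounds, but it is an assumption of our upper bound. A *time vector* $e$ assigns positive, strictly increasing real times to the points. A pattern and an integral time vector together form an instance.

In such an instance, optimal batches start only at release times [7, Lemma 4.1]. Indeed, any other batch can be moved one slot earlier, with overflow passed on to earlier slots. From now on, all batches start at release points. The feasible schedules then depend only on the pattern. The wait of each schedule is a linear function of $e$, which we call its *form*. Let $\mathsf{OPT}(e)$ be the minimum of these forms.

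A *pure DP* for a pattern is a circuit that computes $\mathsf{OPT}(e)$ for all integral time vectors $e$. Its inputs are arbitrary affine functions of $e$, and each gate takes the minimum or the sum of two earlier values. Its *size* is the number of gates. We do not charge for the inputs or for constructing the circuit. After their preprocessing step, the unit job recurrences of [7] are pure DPs. Algorithms that branch on computed costs, such as matrix searching, are not.

An *LP* for a pattern is a polyhedron $Q$ and an affine map $y\mapsto\pi_y$ into linear functions, such that $\mathsf{OPT}(e)=\min_{y\in Q}\pi_y(e)$ for all integral time vectors. Its *size* is the number of inequalities defining $Q$.

### 1.2 Our Contributions

Our first result concerns jobs without deadlines, the simplest agreeable case. Formally, all windows end at the last point.

**Theorem 1.** *Consider unit jobs with no deadlines and $B=n$.*

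*(i) For all $1\le s\le N$, there is a pattern with $k=9$, $n=\Theta(N)$, and $n-m=\Theta(s)$ for which every pure DP has size $\Omega(n\cdot(n-m))$.*

*(ii) Fix $h\ge3$ and $c\ge1$. If any algorithm solves the subset problem with $k=h+6$ in time $O(n^c)$, then $h$-term arithmetic progressions in a subset of $\{0,\dots,N\}$ can be detected in time $O(N^c)$.*

Our main result is for arbitrary deadlines.

**Theorem 2.** *For every $\varepsilon>0$, there is a constant $k$ and an infinite family of patterns with $k$ batches for which every pure DP has size $\Omega(n^{5-\varepsilon})$. There is also a family with $k=O(\log n)$ that requires size $n^5/(\log n)^{O(1)}$.*

Since we may assume $B\le n$, the next theorem shows that the exponent 5 is exact. It matches the runtime that [7] obtains for completing all jobs.

**Theorem 3.** *Every feasible $B$-capacity compatible pattern has a pure DP of size $O(B\cdot k^2\cdot n^4)$, which can be built and evaluated with that many operations.*

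Finally, most of the lower bound survives in the stronger LP model.

**Theorem 4.** *For every $\varepsilon>0$, there is a constant $k$ and an infinite family of patterns with $k$ batches for which every LP has size $\Omega(n^{4-\varepsilon})$.*

For fixed $k$, agreeable patterns have pure DPs and LPs of size $O(n^3)$ [7, 17]. Arbitrary deadlines are therefore strictly harder in both models. The table summarizes the bounds.

| deadlines | upper bound (pure DP and LP) | lower bound (suitable constant $k$) |
|---|---|---|
| agreeable | $O(B\cdot k\cdot n\cdot(n-m))$ [7] | pure DP: $\Omega(n\cdot(n-m))$, Theorem 1 |
| arbitrary | $O(B\cdot k^2\cdot n^4)$, Theorem 3 | pure DP: $\Omega(n^{5-\varepsilon})$, Theorem 2; LP: $\Omega(n^{4-\varepsilon})$, Theorem 4 |

For the pure DP bounds, we construct many schedules such that any two are the only optima for some time vector. For Theorem 2, these schedules encode six numbers subject to one equation. Nested windows carry information between distant batches, one digit at a time. These digits occupy the high-order part of a job count, which leaves the low-order part free to enforce the equation.

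## 2 Neighborly schedules

We begin with a way to break ties. It follows from continuity, since there are finitely many forms.

**Claim 5.** *Let $\mathcal F$ be the set of optimal forms at a time vector $e$, and let $\delta$ be any vector. For small $\eta>0$, the optimal forms at $e+\eta\delta$ are those $w\in\mathcal F$ that minimize $w(\delta)$.*

Call a set $\mathcal V$ of at least two forms *neighborly* if, for all distinct $v,v'\in\mathcal V$, there is a time vector whose optimal forms are exactly $v$ and $v'$. Then each $v\in\mathcal V$ is the only optimal form on some open set. In particular, no three members of $\mathcal V$ are collinear.

The next lemma is a version of Schnorr's bound for monotone circuits [19]. Bondarenko used pairwise adjacent vertices of polytopes for lower bounds [5], and Hrubeš and Yehudayoff give related geometric arguments for circuits [13]. We include a proof because our inputs may have arbitrary real coefficients.

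**Lemma 2.1.** *If a pattern has a neighborly set $\mathcal V$, then every pure DP for it has size at least $|\mathcal V|/2$.*

*Proof.* Erase the constant terms of the inputs. By scaling $e$ to infinity and using continuity, the resulting circuit computes $\mathsf{OPT}$ on all real time vectors. Each node $u$ computes the minimum of a finite set $X_u$ of linear functions, obtained by taking unions at $\min$ gates and sumsets at $+$ gates. Let $X$ be the set at the output.

Suppose $w,w'\in X$ satisfy $w+w'=v+v'$ for distinct $v,v'\in\mathcal V$. Consider the hyperplane $v=v'$ near a time vector where these are the only optimal forms. There $w,w'\ge\mathsf{OPT}=v=v'$, so $w=v$. Hence

$$w-v\text{ is a multiple of }v-v'.\tag{1}$$

For each $v\in\mathcal V$, fix a generic time vector at which $v$ is the only optimal form. Let $x_u(v)$ be the minimizer in $X_u$ at that vector; at the output it equals $v$. At each $\min$ gate, $v$ selects one incoming wire attaining the minimum. We say that $v$ *uses* everything reachable from the output along its selected wires and the wires into $+$ gates.

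If $v$ uses $u$, then $v-x_u(v)+X_u\subseteq X$. So if $v$ and $v'$ both use $u$, exchanging $x_u(v)$ with $x_u(v')$ and applying (1) gives

$$x_u(v)-x_u(v')=\lambda\,(v-v')$$

for some real $\lambda$. For three users, the three left sides sum to zero. Since the users are not collinear, their three values of $\lambda$ agree. Thus a node with at least two users has a single value $\lambda(u)$. Call such a node *live* if $\lambda(u)\ne0$. The output is live, and no input is.

Fix $v$ and walk down from the output through live nodes that $v$ uses. At a $+$ gate, $\lambda$ is the sum of the values at the two children, so some child is live. At a $\min$ gate, if another user selects the same wire as $v$, then that child is live. The walk must therefore stop at a $\min$ gate with an incoming wire used only by $v$. So there are at least $|\mathcal V|$ wires, and each gate has two. ∎

## 3 Unit jobs, agreeable deadlines

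Here we prove Theorem 1. If jobs arrive at a steady rate, the wait of a batch is quadratic in its size, so good batch times form an arithmetic progression. We use the dropped jobs to make many such progressions equally good.

Let $K=h+2$ and $k=K+4$. Choose positive integers $V,W,U$ such that $W$ is even, $2(K+1)V<W$, and $U\ge5W$ is a multiple of $W$. Put $E=100kU$. Exactly $W$ jobs must be dropped.

Call $\tau$ *good* if $\tau=W-(K+1)d$ for some $d\in\{1,\dots,V\}$. Writing $\mathbf 1[\cdot]$ for an indicator, define

$$\varphi(\tau)=\min\Big\{\sum_{i=0}^K\Delta_i^2:\ \Delta_i\in\mathbb Z,\ \sum_i\Delta_i\equiv-\tau \pmod W\Big\},$$

$$g(\tau)=(8E-1)\tau-\varphi(\tau)-\mathbf 1[\tau\text{ is good}].$$

For good $\tau$, the unique minimizer has all $\Delta_i=d$, by Cauchy–Schwarz and $(K+1)d<W/2$. Every minimizer has $|\Delta_i|\le W/2$, so consecutive values of $\varphi$ differ by at most $W+1$. Thus $g(0)=0$, and the increments of $g$ lie in $[7E,9E]$.

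Jobs are released in zones $0,\dots,K+3$. Zone $i$ begins at time $T_i$, where $T_0=1$ and $\Lambda_i=T_{i+1}-T_i$ is $8E$ for $i\in\{1,K\}$ and $4E$ otherwise. Each zone has a *pile* of $P_i$ jobs released at $T_i$, followed by *extra* jobs.

| zone | $P_i$ | extra jobs, by offset from $T_i$ |
|---|---|---|
| $0$ | $4E$ | $W$ at each of $W,2W,\dots,U$ |
| $1,\dots,K$ | $\Lambda_i/2-U$ | one at each of $2,4,\dots,2U$ |
| $K+1$ | $E-U$ | $W/2$ at each of $2W,4W,\dots,2U$ |
| $K+2$ | $E$ | none |
| $K+3$ | $E$ | $W$ jobs, the $z$th released $\frac{g(z)-g(z-1)}{E+z-1}$ after the previous release |

In the last zone, a batch consisting of the pile and the first $z$ extras has wait $g(z)$.

Finally, we are given sets $A_2,\dots,A_{K-1}\subseteq\{1,\dots,U\}$. In zone $i\in\{2,\dots,K-1\}$, we delay by one time unit the pile and every extra at an offset $2u$ with $u\notin A_i$. These sets affect the time vector but not the pattern. Each zone has length at most $3U$, and $n\le5kE$.

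**Lemma 3.1.** *An optimal schedule has one batch in each zone, and every completed job joins the first batch available to it. Only extras of zones $1$, $K$, and $K+3$ are dropped. In each of these zones, the dropped jobs are the first ones released after the zone's batch.*

*Proof.* Running a batch at the end of each zone gives wait at most $3Un<E^2$. If some zone has no batch, then at least $E-2U$ of its pile jobs wait at least $2E$, which costs more. So each of the $k$ zones has one batch. Since $B=n$, each completed job joins the first available batch.

From any such schedule with at most $W$ dropped jobs, we can drop one more job and save at least $8E-4U$. To see this, note that some extra of zone 1 is completed. If one is in batch 2, it waits at least $8E-2U$, and we drop it. Otherwise, we drop the latest job of batch 1 and start that batch two units earlier, saving at least $2(P_1-W)$.

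Consequently, an optimal schedule drops no job that could be added at cost at most $4E+3U$. This covers every job released no later than its zone's batch, and all jobs outside zones $1,K,K+3$. In zone $K+3$, all jobs released after the batch must be dropped. In zones 1 and $K$, dropping an earlier one saves more than dropping a later one. ∎

Describe such a schedule as follows. Ignoring the delays, batch 0 has offset $x_0$, and batch $i$ has offset $2x_i$ for $1\le i\le K+1$. Both $x_0$ and $x_{K+1}$ are multiples of $W$. For $0\le i\le K$, let $y_i$ be $x_i$ plus the number of jobs dropped in zone $i$, and let $\Delta_i=x_{i+1}-y_i$. Let $\tau$ be the total number dropped in zones 1 and $K$. Then $\sum_i\Delta_i\equiv-\tau\pmod W$, and exactly $\tau$ extras of the last zone are completed.

**Lemma 3.2.** *There is a number $C$ such that every schedule with the structure of Lemma 3.1 has wait*

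$$C+\Big(\sum_{i=0}^K\Delta_i^2-\varphi(\tau)\Big)+\mathbf 1[\tau\text{ is not good}]+\sum_{\substack{2\le i<K\\ x_i\notin A_i}}|\text{batch }i|.$$

*Proof.* First ignore the delays. Up to constants, the jobs released in zone 0 wait

$$(P_0+x_0)x_0+(U-x_0)(\Lambda_0+2x_1).$$

Those released in zone $i\in\{1,\dots,K\}$ wait

$$2P_ix_i+x_i^2-x_i+(U-y_i)(\Lambda_i+2x_{i+1})+y_i^2+y_i,$$

and those released in zone $K+1$ wait

$$2P_{K+1}x_{K+1}+x_{K+1}^2+(U-x_{K+1})\Lambda_{K+1}/2.$$

The quadratic terms sum to $\sum_i\Delta_i^2$. By the choice of the piles, the linear terms sum to $-\sum_{i=1}^K(\Lambda_i-1)(y_i-x_i)=-(8E-1)\tau$. Zone $K+2$ contributes nothing, and the last zone contributes $g(\tau)$.

The delays postpone batch $i$ by one unit exactly when $x_i\notin A_i$. They also subtract the number of delayed jobs, which is constant because all of them are completed. ∎

*Proof of Theorem 1.* The three terms after $C$ are nonnegative integers. They all vanish exactly when $\tau=W-(K+1)d$ is good, all $\Delta_i=d$, and $x_i\in A_i$ for $2\le i<K$.

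In that case $x_2,\dots,x_{K-1}$ is an $h$-term progression with difference $d$. Its first term is $x_2=x_0+\sigma+2d$, where $\sigma=y_1-x_1\le\tau<W$. So the progression determines $x_0$, $\sigma$, and the whole schedule. Conversely, every choice of

$$x_0\in\{0,W,\dots,U-W\},\qquad 0\le\sigma\le W/2,\qquad 1\le d\le V$$

gives a schedule with $\tau=W-(K+1)d$, all $\Delta_i=d$, and $x_{K+1}=x_0+W$.

For (i), take $h=3$, $V=s$, $W=14s$, and $U=W\lceil5N/s\rceil$. The choices above give at least $UV/2$ schedules. Their forms are distinct, since the points with positive coefficients are the batch times. Given two of them, let $A_i$ consist of their values of $x_i$, for $i=2,3,4$. Any progression in $A_2\times A_3\times A_4$ shares two terms with one of the two given progressions, and hence equals it. So the forms are neighborly, and Lemma 2.1 gives size at least $UV/4=\Omega(n\cdot(n-m))$.

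For (ii), given $A\subseteq\{0,\dots,N\}$, take $V=N$, $W=2(K+2)N$, $U=5W$, and $A_i=A+2N$. A progression in $A$ with first term $a$ and difference $d$ gives wait $C$, using $x_0=0$ and $\sigma=a+2N-2d$. If $A$ has no progression, the optimum is at least $C+1$.

Rounding all times to the nearest multiple of $1/(8n)$ preserves the pattern and changes every wait by at most $1/8$. Scaling by $8n$ then gives integer times of size $O(n^2)$. We obtain $C$ within $1/8$ by evaluating any one schedule in Lemma 3.2. The reduction takes time $O(n)=O(N)$. ∎

## 4 Non-agreeable deadlines

We first show that nested windows can express a class of integer linear systems.

A *laminar system* has variables $x_1,\dots,x_h\in\{0,\dots,U\}$, signs $c_i\in\{-1,1\}$, and a family $\mathcal L$ of intervals of $\{1,\dots,h\}$. Any two intervals are nested or disjoint, the whole interval belongs to $\mathcal L$, and no member is a union of smaller members. In particular, $|\mathcal L|\le h$. The constraints are

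$$\sum_{i\in I}c_ix_i\ge b_I\qquad(I\in\mathcal L),$$

with equality for the whole interval. The $b_I$ are integers with $|b_I|\le hU$. A function of $x$ is *separable* if it is a sum of functions, each depending on one variable $x_i$ or one difference $x_{i+1}-x_i$.

**Lemma 4.1.** *For every solvable laminar system, there is a pattern with $k=2h-1$ and $U\le n\le80h^4U$, and a form $w_x$ for each solution $x$, such that:*

*(a) at some rational time vector, the optimal forms are exactly the $w_x$;*

*(b) for every separable $\psi$ with rational terms, there is a rational vector $\delta$ such that $w_x(\delta)-\psi(x)$ is the same for all solutions $x$.*

*Proof.* Set $J=h^2U$, $B=40h^3U$, and $m=kB$, so that all $k$ batches must be full. There are $h$ *main* zones, with a *bridge* zone between each consecutive two. Zone $z$ consists of an *entry* point followed by *positions* $0,\dots,U_z$. Here $U_z=U$ for main zones and $U_z=2U$ for bridge zones. We write $x_i$ for the position of the batch in main zone $i$, and $y_i$ for its counterpart in bridge zone $i$. There are three kinds of jobs.

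*Bridge jobs.* For each $i<h$ and $u\in\{1,\dots,U\}$, create two jobs. One window runs from position $u$ of main zone $i$ to the end of bridge zone $i$. The other runs from the entry of bridge zone $i$ to position $u-1$ of main zone $i+1$. Exactly $U+x_{i+1}-x_i$ of these jobs can use only the bridge batch. The number of bridge jobs that can use main batch $i$ is

$$\ell_i(x_i)=x_i\cdot\mathbf 1[i<h]+(U-x_i)\cdot\mathbf 1[i>1].$$

*Pool jobs.* A pool job of $I\in\mathcal L$ has a window from the entry of the first main zone of $I$ to the end of the last. Choose their numbers so that $I$ and its subintervals have $J|I|+b_I$ pool jobs in total. These numbers are nonnegative, because $I$ has an index outside its subintervals and $J\ge\sum_I|b_I|$.

*Private jobs.* Define the *room* at position $u$ to be $u$ in a bridge zone and $J+c_iu+\ell_i(u)$ in main zone $i$. In either case it has the form $\beta+\kappa u$ with $|\kappa|\le2$. In zone $z$, create:

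- $B-\beta-3U_z$ *base* jobs, with windows from position 0 to position $U_z$;
- for each $u\in\{1,\dots,U_z\}$, three jobs with windows from the entry to position $u-1$;
- for each such $u$, another $3-\kappa$ jobs with windows from position $u$ to position $U_z$.

The number of private jobs available at a position is then $B$ minus its room.

There are at most $36h^3U<B$ non-base jobs in total, and at most $B$ base jobs per zone. Only base jobs are released at position 0. Thus the pattern is $B$-capacity compatible and $n\le(k+1)B$. Moreover, a full batch must contain a base job, and no zone can fill two batches. Every feasible schedule therefore has exactly one batch at a position of each zone.

Call a schedule *exhaustive* if it completes every job whose window contains a batch time. This includes all bridge and pool jobs, so an exhaustive schedule has

$$y_i\ge U+x_{i+1}-x_i\qquad\text{for all }i<h.\tag{2}$$

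If equality holds throughout, then the room of each bridge batch is filled by the bridge jobs that can go nowhere else. All other bridge jobs go to main batches, and main batch $i$ has exactly $J+c_ix_i$ places left for pool jobs. By Hall's theorem for laminar windows, the pool jobs fill these places exactly if and only if $x$ solves the system. So an exhaustive schedule with positions $x$ and equality in (2) exists precisely when $x$ is a solution. Its batch times and completed jobs are determined by $x$. Let $w_x$ be its form.

It remains to choose the times. In zone $z$, let $\rho$ be the time of the entry and $t(u)$ the time of position $u$. Let $W_z(u)$ be $B\,t(u)$ minus the sum of the release times of the private jobs available at $u$. The wait of an exhaustive schedule is the sum of the $W_z$ at its batch positions, minus a term common to all schedules. Any other schedule waits strictly longer than this formula gives, since release times are positive. We have

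$$W_z(u)-W_z(u-1)=(B-3+\kappa)\,t(u)-B\,t(u-1)+3\rho.\tag{3}$$

Solving for $t(1),t(2),\dots$ in turn, we can give these differences any values. Hence any sum of functions of single batch positions equals, up to a constant, the value of the exhaustive forms at some vector $\delta$. This proves (b), since $y_i=U+x_{i+1}-x_i$ for solutions.

For (a), process the zones from left to right. Take a positive integer $\rho$ beyond the previous zone, set $t(0)=4\rho$, and make all differences (3) zero. By induction,

$$t(u)-t(u-1)=\frac{(3-\kappa)\,t(u-1)-3\rho}{B-3+\kappa}>0,$$

so this is a time vector. Its optimal schedules are exactly the exhaustive ones. The total slack in (2) is a sum of functions of single positions, so Claim 5 lets us keep only those with zero slack. ∎

By (b), different solutions have different forms. Call a set of solutions *exposed* if its forms are exactly the optimal ones at some rational time vector. Lemma 4.1 and Claim 5 give the following rule.

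**Claim 6.** *The set of all solutions is exposed. The minimizers of a rational separable function over an exposed set are again exposed.*

### Five degrees of freedom

Fix integers $D\ge1$ and $R\ge2$, and let $N=R^D$. We regard numbers in $[0,N)$ as having $D$ digits in base $R$. Our system has seven consecutive *blocks* of variables, named in order

$$a_1,\ s_1,\ a_2,\ s_2,\ a_3,\ s_3,\ a_4.$$

There are ten *links*: $(a_i,s_i)$, $(s_i,a_{i+1})$, and $(a_i,a_{i+1})$ for $i=1,2,3$, and also $(a_1,a_4)$. A link consists of $D$ numbered *pairs* of variables. Each pair has a left variable of sign $+1$ in the link's left block and a right variable of sign $-1$ in its right block. No two links cross, so we can order the variables inside the blocks to make all pairs nest like parentheses.

At the front of each block, add as few *plain* variables as are needed to make its signs sum to 0 for an $a$-block and to 1 for an $s$-block. The total number of variables is $h=\Theta(D)$.

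Let $M=2hN$ and $U=MR$. The family $\mathcal L$ consists of the interval spanned by each pair, with $b_I=-hN$, and the whole interval, with $b_I=N-1$. The first variable is plain, so this is a laminar system. The *low part* of a variable $x_i$ is $x_i\bmod M$, and its *high part* is $\lfloor x_i/M\rfloor$.

Take any numbers $a_1,a_2,a_3,s_1,s_2,s_3\in[0,N)$ with $s_1+s_2+s_3=N-1$, and put $a_4=a_1$. Their *encoding* is the following assignment:

- every variable's low part is the number of its block;
- every plain variable has high part 0;
- in the $d$th pair of a link, both high parts equal the $d$th digit of the left block's number.

**Lemma 4.2.** *The encodings are solutions, and they form an exposed set.*

*Proof.* Let $H_I$ be the signed sum of the high parts in $I$. Suppose all low parts are below $N$. Then their signed sum over $I$ has absolute value below $hN$, so the constraint of a pair interval $I$ is equivalent to $H_I\ge0$. An encoding has every $H_I=0$, and its signed sum over all variables is $s_1+s_2+s_3$. So it is a solution.

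Now consider the following conditions:

- all low parts are below $N$;
- consecutive variables in a block differ by a multiple of $M$;
- plain variables have high part 0;
- the high part of the $d$th left variable of each link is the $d$th digit of its own low part;
- the same holds for the right variables of the link $(a_1,a_4)$.

The number of violated conditions is separable, so the solutions satisfying all of them are exposed. On these solutions, the sum of $H_I$ over pair intervals is separable and nonnegative. By induction on the nesting, it is zero exactly when the two high parts of every pair agree. In that case $a_4=a_1$, and the equation for the whole interval reads $s_1+s_2+s_3=N-1$. Thus the minimizers are the encodings. ∎

We can now prove the main theorem.

*Proof of Theorem 2.* There are at least $N^5/2$ encodings. We show that their forms are neighborly. Fix distinct encodings $x,x'$. The number of indices $i$ with $z_i\notin\{x_i,x_i'\}$ is a separable function of $z$. By Claim 6, it suffices to show that an encoding $z$ on which it vanishes equals $x$ or $x'$.

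Each of the six numbers of $z$ equals the corresponding number of $x$ or of $x'$. Call a number *contested* if it differs between $x$ and $x'$.

If two linked numbers are contested, then $z$ takes both from the same encoding. Indeed, choose $d$ such that the $d$th digit of the left number differs between $x$ and $x'$. The $d$th right variable of the link records both this digit and the right number, and $z$ takes that variable from one of $x,x'$.

Next, $z$ agrees with one of the two encodings, say $x$, on at least two of $s_1,s_2,s_3$. Since their sum is fixed, it agrees with $x$ on all three. There are two cases.

- If no $s_j$ is contested, then $z\in\{x,x'\}$, because $a_1=a_4$, $a_2$, and $a_3$ are pairwise linked.
- Otherwise, at least two of the $s_j$ are contested. Each $a_i$ is linked to two of the three $s_j$, and hence to a contested one. So $z=x$.

Lemma 2.1 gives size at least $R^{5D}/4$, while $R^D\le n=O(D^5R^{D+1})$ and $k=O(D)$. Fixing $D\ge5/\varepsilon$ and letting $R$ grow proves the first statement. Fixing $R=2$ and letting $D$ grow proves the second. ∎

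### A matching dynamic program

We adapt the recurrence of [3] and [7, Section 4]. Adding a counter for completed jobs would enlarge it. We avoid the counter by applying the recurrence only to runs of full batches.

*Proof of Theorem 3.* Number the jobs by nondecreasing deadline, and let $\mathcal T$ be the set of release times. Take $t_l\in\mathcal T\cup\{-\infty\}$ and $t_r\in\mathcal T$ with $t_l<t_r$. For $0\le\alpha<k$ and $0\le\mu\le B$, let $F_j(t_l,t_r,\alpha,\mu)$ be the minimum wait of a schedule that:

- uses only jobs $i\le j$ with $r_i\in(t_l,t_r]$;
- consists of exactly $\alpha$ full batches strictly between $t_l$ and $t_r$, and exactly $\mu$ jobs at $t_r$.

Then $F_0$ is 0 if $\alpha=\mu=0$ and $\infty$ otherwise. If $r_j\notin(t_l,t_r]$, then $F_j=F_{j-1}$. Otherwise, $F_j(t_l,t_r,\alpha,\mu)$ is the minimum of:

1. $F_{j-1}(t_l,t_r,\alpha,\mu)$;
2. $F_{j-1}(t_l,t_r,\alpha,\mu-1)+(t_r-r_j)$, if $\mu\ge1$ and $t_r<d_j$;
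3. $F_{j-1}(t_l,t,\alpha_1,B-1)+(t-r_j)+F_{j-1}(t,t_r,\alpha_2,\mu)$, over $t\in\mathcal T$ with $r_j\le t<\min(t_r,d_j)$ and $\alpha_1+\alpha_2=\alpha-1$.

Each finite option describes a valid schedule. Conversely, the first two options cover an optimal schedule that drops $j$ or runs it at $t_r$. If there is no such schedule, take an optimal one in which $j$ runs as late as possible, at $t<t_r$. No job $i$ with $r_i\le t$ runs after $t$, since $d_i\le d_j$ would let us swap $i$ and $j$ at no cost. So the schedule splits as in the third option.

In an optimal schedule for the whole instance, no job released by the time of a non-full batch runs after that batch. Cut the schedule after every non-full batch and after the last batch. Each piece is then of the kind described by $F_n$. Accordingly, let $G(-\infty,\alpha,q)$ be 0 for $\alpha=q=0$ and $\infty$ otherwise, and put

$$G(t_r,\alpha,q)=\min_{t_l<t_r,\ \alpha',\ 1\le\mu\le B}\Big(G(t_l,\alpha-\alpha'-1,\ q-\alpha'B-\mu)+F_n(t_l,t_r,\alpha',\mu)\Big).$$

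Negative counts have value $\infty$. The pieces use disjoint jobs and times, so the optimum is the minimum of $G(t,\alpha,m)$ over $t\in\mathcal T$ and $\alpha\le k$.

The table $F$ has $O(Bkn^3)$ entries with $O(kn)$ options each. The table $G$ has $O(kn^2)$ entries with $O(Bkn)$ options each. Which options are allowed and finite depends only on the pattern, so deleting the others leaves a pure DP. ∎

### Linear programs

We follow the rectangle covering method of Yannakakis [20], with the quadratic inequalities used by Fiorini et al. [11]. The covering bound comes from sunflowers, much as in Razborov's bound for monotone circuits [18]. The sunflower lemma [9] states that among more than $\ell!\,L^\ell$ distinct sets of size $\ell$, there are $L$ whose pairwise intersections all equal one set, the *core*. Their parts outside the core are the *petals*.

**Lemma 4.3.** *Fix $\ell$, and let $\mathcal X$ be a family of at most $R^\ell$ subsets of size $\ell$ of a finite ground set. Consider pairs $(X,S)$ with $X\in\mathcal X$ and $S$ any subset of the ground set. Suppose some rectangles $\mathcal A\times\mathcal B$ cover all pairs with $|X\cap S|=0$ and no pair with $|X\cap S|=1$. Then there are $\Omega(|\mathcal X|/\log^\ell R)$ rectangles.*

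*Proof.* Choose $S$ uniformly at random. Give a rectangle the weight

$$\sum_{X\in\mathcal A}\Pr[S\in\mathcal B,\ X\cap S=\emptyset].$$

The weights sum to at least $2^{-\ell}|\mathcal X|$. In one rectangle, call $X$ *heavy* if its term exceeds $R^{-\ell}$. The other terms sum to at most 1.

Let $L=\lceil2^\ell\ell\ln R\rceil$. Suppose $L$ heavy sets form a sunflower, and let $X$ be one of them. Any $S\in\mathcal B$ that misses $X$ misses the core, so it meets no petal in exactly one element. The petals are nonempty and disjoint, so this event has probability at most $(1-2^{-\ell})^L\le R^{-\ell}$. This contradicts the choice of $X$. Hence every rectangle has weight at most $\ell!\,L^\ell+1$. ∎

*Proof of Theorem 4.* Use the pattern of Theorem 2, with $D\ge4/\varepsilon$ fixed and $R$ growing. By Behrend's theorem [4], there is a set $Z$ of $N^{1-o(1)}$ integers in $[0,N/2)$ with no three-term progression. By Claim 6, the encodings with $s_1,s_2\in Z$ and $s_3\in\{N-1-2z:z\in Z\}$ are exposed. Each satisfies $s_1=s_2=z$ and $s_3=N-1-2z$ for one $z\in Z$.

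Such an encoding is determined by the $\ell=4D$ digits of $a_1,a_2,a_3,z$. Identify it with the set $X$ of its $\ell$ pairs (digit index, digit value). These sets form a family $\mathcal X$ of size $N^{4-o(1)}$.

Any two of the digits can be read from a single variable. For two digits of the same number, use a variable in its block. For digits of different numbers, use a right variable of a link between them. It follows that, for every $S$, the function $(1-|X\cap S|)^2$ agrees on $\mathcal X$ with a separable function. So the set of $X$ with $|X\cap S|=1$ is exposed whenever it is nonempty.

Now let $(Q,\pi)$ be an LP for the pattern. By scaling, it is correct at all rational time vectors. For $X\in\mathcal X$, choose such a vector at which $w_X$ is the only optimal form, and let $y_X\in Q$ be an optimal solution there. Then $\pi_{y_X}\ge w_X$ nearby, with equality at that vector, so $\pi_{y_X}=w_X$.

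For each $S$, let $Q_S$ be the optimal face of $Q$ at a vector exposing $\{X:|X\cap S|=1\}$. If this set is empty, let $Q_S=\emptyset$. In both cases, $y_X\in Q_S$ if and only if $|X\cap S|=1$.

Add the inequality $0\le1$ to the description of $Q$. A point of $Q$ lies outside a face exactly when some inequality is tight on the whole face and slack at the point. So the rectangles

$$\{X:\text{the inequality is slack at }y_X\}\times\{S:\text{it is tight on }Q_S\},$$

one for each inequality, satisfy the hypothesis of Lemma 4.3. The LP therefore has size at least $N^{4-o(1)}\ge n^{4D/(D+1)-o(1)}=\Omega(n^{4-\varepsilon})$. ∎

## 5 Conclusion and Future Work

For completing a subset of unit jobs with arbitrary deadlines, with at most $B$ jobs per release time, the best exponent of a pure DP tends to 5 as the constant $k$ grows. A variant of Baptiste's recurrence attains it. An algorithm with a smaller exponent for all $k$ must therefore leave this model, for example by subtracting or branching on computed costs.

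Several gaps remain. For LPs, the limiting exponent lies between 4 and 5. For agreeable deadlines, we have not determined whether pure DPs need the factors $B$ and $k$. Finally, all of our constructions rely on the freedom to drop jobs, and they give no lower bound when $m=n$.
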